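# Test sets and extended formulations for 0/1 integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a logarithmic factor in the exponent, how many inequalities may be needed to describe a 0/1 program with a small test set. The constraints and the right hand side are fixed, and the test set must serve every objective function. If it has $t$ elements, then the integer hull has an extended formulation of size $2^{O(\sqrt t\log t)}$, and of size $2^{O(\sqrt t)}$ when the elements have bounded support. Linear size suffices if each variable shares test vectors with only a bounded number of others. In the opposite direction, we construct programs with $N$ binary variables, $O(N)$ linear constraints and one parity constraint that have a test set of $O(N^2)$ vectors of bounded support. For a constant $\delta>0$, every linear or semidefinite relaxation of these programs of size at most $2^{\delta N}$ has an exponentially large integrality gap.

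## 1 Introduction

Optimality in an integer program can be certified from the primal side by a test set, and from the dual side by a linear description of the integer hull. We ask how large the second certificate must be when the first one is small.

Consider the problem

$$(IP)\qquad \max\ cx:\ Ax\le b,\ x\in\{0,1\}^N,$$

with nonempty feasible set $X$ and integer hull $P_I=\operatorname{conv}X$. The data $A$ and $b$ are fixed, and $A$ may have any number of rows. A set $T$ is a *universal test set* if, for every $c\in\mathbb R^N$ and every $x\in X$ that is not optimal for $c$, some $g\in T$ satisfies $x+g\in X$ and $cg>0$.

On the dual side we allow auxiliary variables. The *extension complexity* $\operatorname{xc}(P_I)$ is the least number of inequalities in a polyhedron that projects onto $P_I$. Equations are not counted. A *relaxation of size $r$* is a set $K\supseteq P_I$ that is an affine image of $\{y:M(y)\succeq0\}$, where $M$ is an affine map into the symmetric $r\times r$ matrices. Linear relaxations with $r$ inequalities are the diagonal case.

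Thomas and Weismantel [TW95] proposed to use test sets as a source of information on inequalities, and conversely. As far as running time is concerned this can be done, because augmentation, optimization and separation are polynomially equivalent for 0/1 programs [SWZ95], [GLS88]. On the size of descriptions the following is known, where $t=|T|$.

1. The dimension of $P_I$ is at most $t$. Hence $P_I$ has at most $2^t$ vertices and $\operatorname{xc}(P_I)\le2^t$. We know of no earlier general bound with an exponent that is $o(t)$.
2. A matroid on $N$ elements has a universal test set of $O(N^2)$ vectors with support at most two [TW95, Lemma 2.4]. By a counting argument of Rothvoß [Ro13], some matroids have extension complexity $2^{\Omega(N)}$, which is $2^{\Omega(\sqrt t)}$. Pelleriti and Pokutta [PP26] give explicit matroids that need semidefinite size $\exp(N/\log^{O(1)}N)$. These examples do not come with a short system $Ax\le b$.
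3. Programs with short systems can need exponential size. Examples are matching [Ro17], [OA26], exact bipartite matching [JSY23], and stable sets in graphs of bounded degree [GJW18], [PP26]. Their test sets are exponentially large as well.

Section 2 collects basic properties of test sets. One of them limits the number of planes that contain three test vectors.

Section 3 turns a test set into an extended formulation. We prove that every 0/1 program satisfies

$$\operatorname{xc}(P_I)\le(t+1)^{2\sqrt t+2}.$$

The logarithm in the exponent disappears for test vectors of bounded support. Together with item 2, this shows that the worst case is $2^{t^{1/2+o(1)}}$ in general, and $2^{\Theta(\sqrt t)}$ for every fixed bound $\kappa\ge2$ on the supports. We also obtain formulations of linear size from test sets with bounded overlap.

Section 4 shows that a short constraint system does not help. It gives an explicit program with one parity constraint in which changing a bounded number of variables is an exact local search, while relaxations of size up to $2^{\delta\sqrt t}$ miss the optimum by an exponential factor.

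## 2 Basic properties of test sets and slack functions

An *edge vector* of $P_I$ is the difference of two adjacent vertices. The following fact is standard; compare [ST97].

**Lemma 2.1** *The edge vectors form a universal test set, and every universal test set contains them.*

*Proof.* Every feasible point is a vertex, and a vertex that is not optimal has an improving edge. Conversely, let $[x,x']$ be an edge. Tilt an objective that exposes this edge, so that $x'$ is the best point and $x$ is the second best. Then $x'-x$ is the only improving vector at $x$. ∎

Let $\Gamma$ contain one vector from each pair $\pm g$ of edge vectors. Its elements lie in $\{0,\pm1\}^N$ and are pairwise non-parallel. They span the direction space of $P_I$. Projecting onto $\dim P_I$ suitable coordinates is an affine isomorphism and enlarges no support. We may therefore assume $N\le t$ whenever this is convenient.

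**Definition 2.2** *The* slack function *of $c$ is $s_c(x)=\max_{x'\in X}cx'-cx$, for $x\in X$. A finite family $\Phi$ of nonnegative functions on $X$ is* generating *if every slack function is a nonnegative combination of members of $\Phi$.*

A finitely generated cone is closed, so it is enough to check this for a dense set of vectors $c$. The next lemma restates results of Yannakakis [Ya91] and Balas [Ba98].

**Lemma 2.3** *(a) If $\Phi$ is generating, then $\operatorname{xc}(P_I)\le|\Phi|$.*

*(b) If $X$ is partitioned into sets $X_j$ with generating families $\Phi_j$, then $X$ has a generating family of size at most $\sum_j(|\Phi_j|+1)$.*

*Proof.* (a) Take the affine hull of the points $(x,(\varphi(x))_{\varphi\in\Phi})$, $x\in X$, and require the new coordinates to be nonnegative. An identity $s_c=\sum\mu_\varphi\varphi$ extends to this affine hull. So the projection satisfies every inequality valid for $P_I$, and it contains $X$.

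(b) Extend the members of $\Phi_j$ by zero and add the indicator function of $X_j$. On $X_j$, the slack function of $X$ equals that of $X_j$ plus a nonnegative constant. ∎

**Definition 2.4** *A two-dimensional linear subspace is* special *if it contains at least three elements of $\Gamma$. The* degree *of $g\in\Gamma$ is the number of special planes that contain $g$. The set $\Gamma(g)$ consists of $g$ and all elements of $\Gamma$ in these planes.*

For the cube there are no special planes. For a matroid, the vectors $e_i-e_j$, $e_j-e_l$ and $e_i-e_l$ lie in one plane, and the degrees can be of order $\sqrt t$. In general, few independent vectors can have a much larger degree. This is the lower bound for linear locally decodable codes with two queries [GKST06], [DS07], in the form that we need.

**Lemma 2.5** *If $|\Gamma|\le t$ and $g_1,\dots,g_\rho\in\Gamma$ are linearly independent, then*

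$$\sum_{i=1}^\rho\deg g_i\le t+\tfrac t2\log_2t .$$

*Proof.* Use coordinates with respect to a basis that begins with $g_1,\dots,g_\rho$. The *lead* of a nonzero vector is the position of its first nonzero coordinate. Scale the elements of $\Gamma$ so that this coordinate equals 1.

A special plane through $g_i$ is spanned by $g_i$ and a vector $w\neq0$ with $w_i=0$. It contains at least two elements of $\Gamma\setminus\{g_i\}$. These are multiples of vectors $w+\beta g_i$ with different values of $\beta$, and they lie in no other plane through $g_i$.

If the lead of $w$ is larger than $i$, then one of these elements has lead $i$. Every element has only one lead, so this case contributes at most $t$ to the sum.

If the lead of $w$ is smaller than $i$, then the scaled elements differ in coordinate $i$ only. Let $n_i$ be the number of such planes through $g_i$, and let $v$ be a uniformly random element of the scaled set $\Gamma$. With probability at least $2n_i/t$, another element agrees with $v$ outside coordinate $i$. By the chain rule for entropy,

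$$\sum_i\frac{2n_i}{t}\le\sum_iH(v_i\mid v_j,\ j\ne i)\le H(v)\le\log_2t .\qquad∎$$

## 3 From the test set to an extended formulation

Write $P^c$ for the face of $P_I$ on which $c$ is maximal. All edge vectors of $P^c$ are orthogonal to $c$. Thus, if $g$ is the only element of $\Gamma$ orthogonal to $c$, then $P^c$ is a vertex or an edge parallel to $g$. We first show that only $\Gamma(g)$ decides between these two cases. The argument uses the relations that two-dimensional faces impose on edge lengths, as in the theory of Minkowski summands [Mc96].

**Lemma 3.1** *Let $c^0$ and $c^1$ be orthogonal to $g\in\Gamma$ and to no other element of $\Gamma$. Suppose that $c^0h$ and $c^1h$ have the same sign for all $h\in\Gamma(g)$. Then $P^{c^0}$ is an edge if and only if $P^{c^1}$ is an edge.*

*Proof.* Small perturbations inside $g^\perp$ change neither the two faces nor the signs. We may therefore assume that, at every point $c$ of the segment $[c^0,c^1]$, the elements of $\Gamma$ orthogonal to $c$ span at most a plane.

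Along the segment, $P^c$ can change only at the finitely many points where $ch=0$ for some $h\in\Gamma\setminus\{g\}$. Such an $h$ is not in $\Gamma(g)$, since the signs on $\Gamma(g)$ are constant along the segment. Hence $g$ and $h$ are the only elements of $\Gamma$ orthogonal to $c$.

A polygon with only two edge directions is a parallelogram. So $P^c$ is a translate of $[0,\beta]g+[0,\beta']h$ with $\beta,\beta'\in\{0,1\}$. The vector $c^1-c^0$ is orthogonal to $g$ but not to $h$. On both sides of $c$ the optimal face is therefore a translate of $[0,\beta]g$. ∎

We now follow a parametric simplex path from the optimum to a given feasible point. For 0/1 programs the path can be steered by a $\pm1$ vector, a device also used for pivot rules in [BDKS21].

**Proposition 3.2** *For $g\in\Gamma$, partition $X$ according to the values $(hx)_{h\in\Gamma(g)}$. The indicator functions of the classes of all these partitions form a generating family.*

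*Proof.* For $x\in X$ put $\bar x=2x-\mathbf 1$. The objective $\bar x$ has $x$ as its unique optimum.

Let $c$ be orthogonal to no element of $\Gamma$. Suppose also that no point on any of the rays $c+\theta\bar x$, with $\theta\ge0$ and $x\in X$, is orthogonal to two elements of $\Gamma$. A point orthogonal to $g$ and $h$ would force $c$ to be orthogonal to the nonzero vector $(\bar xh)g-(\bar xg)h$. So we have excluded only finitely many hyperplanes, and it suffices to treat such $c$.

As $\theta$ grows, the optimal vertex for $c+\theta\bar x$ moves from the optimum for $c$ to the point $x$. It can move only when the ray crosses a hyperplane $g^\perp$. The ray crosses $g^\perp$ exactly when $cg$ and $\bar xg$ have opposite signs, and it does so at

$$c(g,x)=c-\frac{cg}{\bar xg}\,\bar x .$$

Put $\ell_g(x)=1$ if the crossing takes place and $P^{c(g,x)}$ is an edge, and put $\ell_g(x)=0$ otherwise. In the first case the optimal vertex moves along this edge, and its $c$-value drops by $|cg|$. In the second case it does not move. Hence

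$$s_c(x)=\sum_{g\in\Gamma}|cg|\,\ell_g(x).$$

The numbers $hx$, $h\in\Gamma(g)$, determine whether the crossing takes place. They also determine all products $c(g,x)h$ with $h\in\Gamma(g)$. By Lemma 3.1, $\ell_g$ is constant on the classes of the partition belonging to $g$. ∎

**Theorem 3.3** *If a 0/1 program has a universal test set with at most $t\ge1$ elements, then*

$$\operatorname{xc}(P_I)\le(t+1)^{2\sqrt t+2}.$$

*Proof.* Assume $N\le t$. Call $g\in\Gamma$ *heavy* if its degree exceeds $\sqrt t$. By Lemma 2.5, the heavy vectors span a space of dimension

$$\rho\le\sqrt t\,\bigl(1+\tfrac12\log_2t\bigr).$$

Choose $\rho$ coordinates such that the projection onto them is injective on this space. Fixing their values partitions $X$ into at most $2^\rho\le(2\sqrt t)^{\sqrt t}\le(t+1)^{\sqrt t}$ parts.

Each part is the vertex set of a face of $P_I$. The edge vectors of this face are edge vectors of $P_I$ and vanish on the chosen coordinates, so none of them is heavy.

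Apply Proposition 3.2 to such a face. Each set $\Gamma(g)$ is now spanned by at most $\sqrt t+1$ of its members, namely $g$ and one more vector from each special plane. For $h\in\{0,\pm1\}^N$, the product $hx$ takes at most $N+1\le t+1$ values. So the face has a generating family of size at most $t(t+1)^{\sqrt t+1}$. Lemma 2.3 completes the proof. ∎

For sparse test sets one can say more. Let $G_T$ be the graph on the variables in which $i$ and $j$ are adjacent if both lie in the support of one element of $T$.

**Theorem 3.4** *Let $T$ be a universal test set of a 0/1 program with $N$ variables.*

*(a) If $G_T$ has maximum degree $\Delta$, then $\operatorname{xc}(P_I)\le N\,2^{\Delta+1}$.*

*(b) If $|T|\le t$ and every element of $T$ has at most $\kappa$ nonzero entries, then $\operatorname{xc}(P_I)\le(2t+1)\,4^{\kappa\sqrt t}$.*

*Proof.* By Lemma 2.1 we may replace $T$ by the set of edge vectors.

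(a) Let $g\in\Gamma$ and $i\in\operatorname{supp}g$. Let $h\in\Gamma(g)$ and $j\in\operatorname{supp}h$. We claim that $j$ is equal or adjacent to $i$. This is clear if $j\in\operatorname{supp}g$ or $i\in\operatorname{supp}h$. Otherwise, a third element $\beta g+\beta'h$ of the special plane has $\beta\beta'\ne0$, and its support contains both $i$ and $j$.

Thus every indicator function in Proposition 3.2 depends only on one variable and its neighbors. The indicator functions of the 0/1 patterns on these $N$ neighborhoods therefore form a generating family. Its size is at most $N2^{\Delta+1}$.

(b) Assume $N\le t$. The degrees in $G_T$ sum to at most $\kappa^2t$, so at most $\kappa\sqrt t$ variables have degree above $\kappa\sqrt t$. Fix these variables in all possible ways. By the proof of (a), each resulting face has a generating family of size at most $2t\cdot2^{\kappa\sqrt t}$. Now use Lemma 2.3. ∎

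Part (a) needs no assumption on treewidth, and $G_T$ may be an expander. The corresponding statement for the graph defined by the constraints is false, as the stable set examples in item 3 of the introduction show.

## 4 A program with a small test set and no small relaxation

A *literal* is a binary variable $x_i$ or its complement $1-x_i$. Objectives in this section are sums of literals, and they are minimized.

**Theorem 4.1** *There are a constant $\delta>0$ and an infinite family of integer programs, constructible in polynomial time, with the following properties. Each program has $N$ binary variables, one further integer variable that expresses a parity constraint, and $O(N)$ constraints with coefficients in $\{0,\pm1,\pm2\}$.*

*(i) The program has a universal test set of $O(N^2)$ vectors, each with $O(1)$ nonzero entries.*

*(ii) For every relaxation $K$ of size at most $2^{\delta N}$ there is a sum of literals $f$ such that $f\ge1$ at all feasible points and $\inf_Kf\le2^{-\delta N}$.*

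*(iii) Without the parity constraint and its variable, the integer hull has extension complexity $O(N)$.*

The further variable is a linear function of the binary ones. So the integer hull is a 0/1 polytope up to affine isomorphism, and Sections 2 and 3 apply to it. By (ii), the exponents in both parts of Theorem 3.4 are optimal up to constant factors, in part (b) for a suitable fixed $\kappa$.

### 4.1 The program and its test set

Let $H=(V,E)$ be a loopless multigraph with $n\ge4$ nodes, maximum degree at most 8, and $m\le4n$ edges. Write $\partial U$ for the set of edges that leave $U\subseteq V$. We require

$$|\partial U|\ge\alpha|U|\qquad\text{whenever }|U|\le n/2,$$

where $\alpha>0$ is an absolute constant. The Margulis–Gabber–Galil expanders, with their loops deleted, provide such a graph for every square $n$ [HLW06, Section 8]. Put $\lambda=2^{104/\alpha}$, and fix an integer $k$ such that

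$$\varepsilon:=\cos(\pi/8)^k\le\lambda^{-2}.$$

These constants are large, and we make no attempt to improve them.

Orient the edges arbitrarily. Replace each edge by $k+1$ parallel *wires*, numbered $0,\dots,k$. Let $W_v$ be the set of wires at node $v$. The program has the following binary variables.

- For each node $v$ and each pattern $\sigma\in\{0,1\}^{W_v}$, a variable $z_{v,\sigma}$.
- For each wire $w$, five variables $a_w,b_w,u_w,p_w,q_w$.

It also has an integer variable $s\ge0$. The constraints are

$$\sum_\sigma z_{v,\sigma}=1,\qquad a_w=\sum_{\sigma:\,\sigma_w=1}z_{\operatorname{tail}(w),\sigma},\qquad b_w=\sum_{\sigma:\,\sigma_w=1}z_{\operatorname{head}(w),\sigma},\tag{1}$$

$$\pm(u_w-a_w)\le p_w+q_w,\qquad \pm(u_w-b_w)\le2-p_w-q_w,\tag{2}$$

$$\sum_w(u_w+b_w)=2s.\tag{3}$$

Clearly $N=\Theta(n)$. Each node chooses one bit for each of its wires, and each wire has a bit $u_w$ of its own. If $p_w=q_w=0$, the wire is *locked to its tail* and $u_w=a_w$. If $p_w=q_w=1$, it is *locked to its head* and $u_w=b_w$. The two intermediate states impose no condition. They are what keeps the test set small.

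**Lemma 4.2** *Every edge vector is supported on $s$ and on the variables of at most two nodes and their wires. If (3) and $s$ are deleted, one node suffices.*

*Proof.* Let $x$ and $x'$ be adjacent vertices. Then $x+x'$ is not the sum of any other two feasible points.

Suppose that $(p_w,q_w)$ equals $(0,0)$ in one of them and $(1,1)$ in the other. Replacing these pairs by $(0,1)$ and $(1,0)$ preserves feasibility and the sum, a contradiction. So no wire is locked to different ends in $x$ and $x'$.

Assign a wire to its tail if it is locked there in $x$ or in $x'$, and to its head otherwise. The constraint in (2) for the other end is then void in both points. The *block* of a node $v$ consists of:

- the variables $z_{v,\sigma}$;
- the $a_w$ of the wires leaving $v$ and the $b_w$ of the wires entering $v$;
- the $u_w,p_w,q_w$ of the wires assigned to $v$.

If we copy each block from either $x$ or $x'$, the result satisfies (1) and (2).

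Let $D$ be the set of nodes whose blocks differ in $x$ and $x'$. For $v\in D$, let $d_v$ be the change in the left side of (3) that is due to the block of $v$. The sum of all $d_v$ is even. Suppose that a nonempty proper subset of $D$ has an even sum. Exchanging its blocks between $x$ and $x'$, and adjusting $s$, gives two other feasible points with sum $x+x'$, a contradiction. If $|D|\ge3$, such a subset with one or two elements exists. Hence $|D|\le2$. Without (3), every exchange is feasible, so $|D|=1$. ∎

A node and its wires carry $O(1)$ variables. Part (i) of Theorem 4.1 now follows from Lemma 2.1, and part (iii) from Theorem 3.4(a).

### 4.2 A class of valid inequalities

Give each wire a *type* $\tau_w\in\{\mathrm{tail},\mathrm{head},0,1\}$, where wire 0 of every edge has type tail. Fix a node $v_0$. Put $\gamma_{v_0}=1$, and $\gamma_v=0$ for all other nodes. A pattern $\sigma$ at $v$ is *bad* if

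$$\gamma_v+\sum_{w\in W_v:\ \tau_w=\mathrm{tail}}\sigma_w+\sum_{w\text{ enters }v:\ \tau_w\in\{0,1\}}(\sigma_w+\tau_w)\tag{4}$$

is odd. Define

$$f_\tau=\sum_{\tau_w=\mathrm{tail}}(p_w+q_w)+\sum_{\tau_w=\mathrm{head}}(2-p_w-q_w)+\sum_{\tau_w=0}u_w+\sum_{\tau_w=1}(1-u_w)+\sum_v\sum_{\sigma\text{ bad}}z_{v,\sigma}.$$

This is a sum of at most $N$ literals.

**Lemma 4.3** *The inequality $f_\tau\ge1$ holds at every feasible point.*

*Proof.* Suppose that the first four sums vanish. Then $u_w$ equals $a_w$, $b_w$ or $\tau_w$, according to whether the type is tail, head or a bit. Add (4) over all nodes, using the chosen patterns. Modulo 2 the result is

$$1+\sum_{\tau_w=\mathrm{tail}}(a_w+b_w)+\sum_{\tau_w\in\{0,1\}}(b_w+\tau_w)\equiv1+\sum_w(u_w+b_w)\equiv1 .$$

So some node has chosen a bad pattern. ∎

We evaluate these inequalities at special feasible points. A *state* of an edge gives each of its wires a bit and a lock in $\{\mathrm{tail},\mathrm{head}\}$, where wire 0 has lock tail. Let $\Omega$ be the set of states. Every $\omega\in\Omega^E$ defines a feasible point $x(\omega)$: set $a_w$, $b_w$ and $u_w$ equal to the bit of $w$, and choose $z,p,q,s$ accordingly.

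A state *agrees* with the types on its edge if the type of each wire equals the lock or the bit of that wire. Its *sign* $y_e\in\{\pm1\}$ is then $-1$ raised to the sum of the bits on the wires of type tail. Write $y^S=\prod_{e\in S}y_e$. If $\omega$ agrees with $\tau$ on all edges, the first four sums in $f_\tau$ vanish, and

$$f_\tau(x(\omega))=\sum_{v\in V}\frac{1-(-1)^{\gamma_v}y^{\partial\{v\}}}{2}.\tag{5}$$

The right side counts the violated equations of an inconsistent parity system on $H$.

Consider a single edge and a function $\varphi$ on $\Omega$. Let $\varphi_\tau^+$ and $\varphi_\tau^-$ be its averages over the states that agree with $\tau$ and have sign $+1$ and $-1$, respectively. Because of wire 0, the two classes have equal size. All expectations below are uniform.

**Lemma 4.4** *For every $\varphi:\Omega\to\mathbb R$,*

$$\mathbb E_\tau\Bigl(\frac{\varphi^+_\tau+\varphi^-_\tau}{2}\Bigr)^2\le\mathbb E\,\varphi^2,\qquad \mathbb E_\tau\Bigl(\frac{\varphi^+_\tau-\varphi^-_\tau}{2}\Bigr)^2\le\varepsilon^2\,\mathbb E\,\varphi^2 .$$

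*Proof.* On each of the wires $1,\dots,k$, every type agrees with two states of the wire, and every state with two types. So a uniform $\tau$ followed by a uniform agreeing state gives a uniform state. The first inequality is then Jensen's inequality.

The map $\varphi\mapsto(\varphi^+_\tau-\varphi^-_\tau)/2$ is a tensor product with one factor for each wire. The factor for wire 0 has norm 1. For any other wire, list the states as $(\mathrm{tail},0)$, $(\mathrm{head},0)$, $(\mathrm{head},1)$, $(\mathrm{tail},1)$, and the types as $0,\mathrm{head},1,\mathrm{tail}$. Up to the sign of the last entry, the factor is

$$(\varphi_1,\varphi_2,\varphi_3,\varphi_4)\mapsto\tfrac12(\varphi_1+\varphi_2,\ \varphi_2+\varphi_3,\ \varphi_3+\varphi_4,\ \varphi_4-\varphi_1).$$

This equals $(I+C)/2$, where $C$ is orthogonal and $C^4=-I$. Its norm is $|1+e^{i\pi/4}|/2=\cos(\pi/8)$. ∎

### 4.3 Relaxations

We show that a small relaxation would make (5), minus a positive constant, close to a sum of squares of low degree. This approach goes back to [LRS15], and parity systems were used for extension complexity in [GJW18]. We follow the plan of the proof for perfect matching in [OA26], from which we also take the idea of tracking the Frobenius norm of a weighted Gram matrix.

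The smoothing theorem of [OA26] does not apply here, because it needs the types to reveal almost nothing about the states. The next lemma is a variant that needs only Lemma 4.4. We write $\|\cdot\|$ for the Frobenius norm.

**Lemma 4.5** *Let $F$ map $\Omega^E$ to positive semidefinite matrices with $\|F(\omega)\|\le B$. Let $F_\tau(y)$ be the average of $F$ over all $\omega$ that agree with $\tau$ and have sign vector $y$. Then there are a choice of $\tau$ and a positive semidefinite block matrix $Z=(Z_{S,S'})_{S,S'\subseteq E}$ with $\|Z\|\le2^mB$ such that, for all $y\in\{\pm1\}^E$,*

$$F_\tau(y)=\sum_{S,S'}\lambda^{-|S|-|S'|}\,y^Sy^{S'}Z_{S,S'}.\tag{6}$$

*Proof.* Number the edges $1,\dots,m$. We construct positive semidefinite matrices $Z^{(i)}$ with blocks indexed by subsets of $\{1,\dots,i\}$. The matrix $Z^{(i)}$ depends on the types on the first $i$ edges and on the states of the other edges. It has two properties:

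- it satisfies the analogue of (6) in which only the first $i$ states are averaged;
- the root mean square of $\|Z^{(i)}\|$, taken over all its arguments, is at most $2^iB$.

We start with $Z^{(0)}=F$. The lemma follows from the case $i=m$.

Fix all arguments of $Z^{(i)}$ except the state of edge $i+1$. For given types on that edge, let $Z^+$ and $Z^-$ be the two averages of $Z^{(i)}$, as in Lemma 4.4. They are positive semidefinite. Put

$$R=\tfrac12\bigl(\sqrt{Z^+}+\sqrt{Z^-}\bigr),\qquad Q=\tfrac12\bigl(\sqrt{Z^+}-\sqrt{Z^-}\bigr),$$

$$Z^{(i+1)}=\begin{pmatrix}R&\lambda Q\end{pmatrix}^{\!\top}\begin{pmatrix}R&\lambda Q\end{pmatrix}.$$

The second block row and column belong to the sets that contain $i+1$. Since $(R\pm Q)^2=Z^\pm$, the first property is preserved. Moreover,

$$\|Z^{(i+1)}\|=\|R^2+\lambda^2Q^2\|\le\|R^2\|+\lambda^2\|Q^2\|.$$

From $R^2+Q^2=(Z^++Z^-)/2$ we get $\|R^2\|\le\|(Z^++Z^-)/2\|$.

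For $Q^2$ we use a known inequality for square roots (see [An88]), whose proof is short. Let $v$ be a unit eigenvector of $Q$ with eigenvalue $\mu$. As $R\pm Q\succeq0$, we have $v^\top Rv\ge|\mu|$. Since $(Z^+-Z^-)/2=RQ+QR$, it follows that

$$\bigl|v^\top\tfrac12(Z^+-Z^-)v\bigr|=2|\mu|\,v^\top Rv\ge\mu^2 .$$

Squaring and summing over an orthonormal eigenbasis gives $\|Q^2\|\le\|(Z^+-Z^-)/2\|$.

Now apply Lemma 4.4 to every matrix entry, and use the triangle inequality for the root mean square. The root mean square of the norm grows by a factor of at most $1+\lambda^2\varepsilon\le2$. ∎

The following functional is due to Grigoriev [Gr01].

**Lemma 4.6** *There is a linear functional $L$ on the functions of $y\in\{\pm1\}^E$ such that:*

- *$L(1)=1$, and $|L(y^S)|\le1$ for all $S\subseteq E$;*
- *$L$ vanishes on the right side of (5);*
- *the matrix $\bigl(L(y^Sy^{S'})\bigr)_{|S|,|S'|\le\alpha n/8}$ is positive semidefinite.*

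*Proof.* If $S=\partial U$ with $|U|\le n/4$, put $L(y^S)=(-1)^{\gamma(U)}$, where $\gamma(U)=\sum_{v\in U}\gamma_v$. Such a set $U$ is unique, because $H$ is connected. Put $L(y^S)=0$ for all other $S$. The first two claims are immediate.

Call two sets of size at most $\alpha n/8$ equivalent if their symmetric difference is a cut. This is an equivalence relation. By expansion, the smaller side $U(S,S')$ of such a cut has at most $n/4$ nodes. Entries of the matrix between different classes vanish.

Let $S_0,S,S'$ lie in one class. The symmetric difference of $U(S,S')$, $U(S,S_0)$ and $U(S',S_0)$ has an empty cut and fewer than $n$ nodes, so it is empty. Hence

$$L(y^Sy^{S'})=L(y^Sy^{S_0})\,L(y^{S'}y^{S_0}).$$

Thus each class contributes a positive semidefinite block of rank one. ∎

Finally, we use the factorization theorem [Ya91], [GPT13] in the form given in [BPZ19] (see also [PP26, Theorem 2.4]). *If affine functions $f_j$ are nonnegative on a relaxation of size $r$, then there are positive semidefinite matrices $F_x$ and $G_j$ of order $r+1$ with $f_j(x)=\operatorname{tr}(F_xG_j)$ for all $j$ and all feasible $x$.*

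*Proof of Theorem 4.1(ii).* Let $K$ be a relaxation of size $r$, and put $\eta=\min_\tau\inf_Kf_\tau$. We show that

$$\eta\le(r+1)N2^{-n}.\tag{7}$$

Since $N=\Theta(n)$, this and Lemma 4.3 give (ii) for a suitable $\delta$ and all large $n$. We may assume $\eta>0$. The factorization theorem gives

$$f_\tau(x(\omega))-\eta=\operatorname{tr}\bigl(F(\omega)G_\tau\bigr).$$

We first rescale the factors, in the spirit of [BDP15]. Restrict all matrices to the sum of the ranges of the $F(\omega)$. Choose $\Sigma$ of maximum determinant in the convex hull of the $F(\omega)$. Replace $F$ by $\Sigma^{-1/2}F\Sigma^{-1/2}$ and $G_\tau$ by $\Sigma^{1/2}G_\tau\Sigma^{1/2}$.

The identity matrix now maximizes the determinant on this convex hull. Differentiating in the direction of $F(\omega)$ gives $\operatorname{tr}F(\omega)\le r+1$. Also, $\operatorname{tr}G_\tau$ is a convex combination of values of $f_\tau-\eta$, so it is at most $N$.

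Take $\tau$ and $Z$ from Lemma 4.5 with $B=r+1$, and put $Y_{S,S'}=\operatorname{tr}(Z_{S,S'}G_\tau)$. The matrix $Y$ is positive semidefinite, and its entries have absolute value at most $2^m(r+1)N$.

Average the factorization over all $\omega$ that agree with $\tau$ and have sign vector $y$. By (5) and (6), for every $y$,

$$\sum_v\frac{1-(-1)^{\gamma_v}y^{\partial\{v\}}}{2}-\eta=\sum_{S,S'}\lambda^{-|S|-|S'|}\,y^Sy^{S'}\,Y_{S,S'} .$$

Apply $L$. The left side becomes $-\eta$. On the right, the terms with $|S|,|S'|\le\alpha n/8$ add up to the inner product of two positive semidefinite matrices, which is nonnegative. There are at most $4^m$ other terms, and in each of them $\lambda^{-|S|-|S'|}\le\lambda^{-\alpha n/8}=2^{-13n}$. Therefore

$$\eta\le8^m\,2^{-13n}(r+1)N\le2^{-n}(r+1)N,$$

which is (7). ∎

**Remarks 4.7** (a) The variable $s$ can be avoided at the price of a larger test set. Replace (3) by the equation $\sum_w(u_w-b_w)=0$. This gives a pure 0/1 program. It implies the parity condition and contains all points $x(\omega)$, so (ii) still holds.

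In the proof of Lemma 4.2, the numbers $d_v$ now sum to zero, and no nonempty proper subfamily does. They are bounded in absolute value by a constant $C$. Order them so that all partial sums lie in $(-C,C]$. The partial sums before the last one are distinct, so $|D|\le2C$. The program thus has a universal test set of $N^{O(1)}$ vectors of bounded support.

(b) We do not know whether the logarithm in the exponent of Theorem 3.3 is necessary, or whether that theorem extends to general integer variables. Theorem 4.1 concerns a single right hand side. It leaves open whether a small universal Gröbner basis, which serves all right hand sides at once, forces small extended formulations.
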